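# Generating Function Inference Beyond Closed Forms: A Larger Language and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaiser, Murawski and Ong proved that every program in their language SGCL can be translated to the generating function of its posterior. We extend their theorem to a language with products of variables, comparisons between variables, Gaussian observations, further compound distributions, and unbounded loops. Our main result is a deterministic algorithm that evaluates the extended semantics with certified error. For a fixed number of variables and multiplications, it takes time polynomial in the program length, the data, the number of bits of precision, and a cutoff on the length and conditioning of runs. This holds even with exponentially many paths and exponentially large values. The bound is new already for SGCL: we show that closed forms for two-variable SGCL programs can require exponential size, so the polynomial bound previously stated for that language fails in general. Hardness results show that the main dependencies in our bound are necessary.

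## 1 Introduction

Bayesian inference for count data involves sums over infinitely many latent states. A *generating function* (GF) packages such a sum as a single function $G(x)=\mathbb E[x^X]$, from which probabilities and moments can be recovered. Zaiser, Murawski and Ong [1] turned this into an inference method for a probabilistic programming language, SGCL. Their main theorem [1, Theorem 3.1] says that their translation of programs to GFs is correct, and that the result converges up to some radius $R>1$.

To keep the GFs in closed form, SGCL imposes five restrictions. Assignments are affine, variables are compared only with constants, observations and tested variables are discrete, few compound distributions are available, and there are no loops.

We relax all five. Closed forms turn out to be neither sufficient nor necessary for efficient inference. We rely instead on the fact that the GF of any subprobability measure is bounded and analytic. For a fixed number of variables, a table of polynomial size then determines it to exponential accuracy, and we show how to carry such a table through each program statement.

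**Contributions.** Let $n$ be the number of variables, $\ell$ the bit length of the program, $d$ the size of the largest observation, and $Z$ the evidence.

(a) We give a GF semantics for the extended language and prove it correct. For a fragment containing SGCL, we make the radius $R$ explicit (Theorem 3.1).

(b) We compute an interval containing any requested value of the GF in time $(2^q(\ell+d+K+N))^{O(n)}$ (Theorem 4.1). Its length is at most $2^{-N}$ plus the probability that a run exceeds $K$ steps, $q$ multiplications, or condition number $K$ in a comparison. No loop invariant is needed.

(c) In particular, for SGCL with Gaussian observations, we compute $N$ bits of the posterior masses, mean and variance in time $(\ell+d+N+\log(1/Z))^{O(n)}$ (Corollary 4.2).

(d) We prove an unconditional exponential lower bound on closed forms for SGCL (Theorem 5.1). We also show that the dependence of our bounds on $d$, $K$, $q$, $Z$ and $n$ is unavoidable under standard assumptions (Theorem 5.2).

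**Related Work.** GF inference for count models goes back to Winner et al. [2, 3], and GF semantics for programs to [4, 5]. A running time of $O(sd^{n+3})$ for $s$ statements, with $d$ the sum of the data, is stated in [1, Appendix C.3]. That analysis charges for one Taylor expansion per statement. Branching can force expansions at exponentially many points, and Theorem 5.1 shows that memoization cannot prevent this cost.

Later work compiles functional programs to GFs [6] or represents GFs by weighted automata [7]. Loops in discrete programs can be solved exactly when a suitable invariant or rational loop kernel is supplied or synthesized [8–11]. These methods give symbolic answers when they succeed, but they do not cover continuous observations or products of variables. Slice [12] exactly discretizes arithmetic-free programs whose continuous values are compared with finitely many constants.

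Guaranteed bounds are available for expressive languages [13–15], and we take from [15] the idea of bounding unfinished runs by their residual mass. To our knowledge, none of these works bounds the cost polynomially in both program length and number of correct bits for a class containing SGCL with fixed $n$.

Our analytic tools are classical. Filtering in transform space appears in [16], dyadic interpolation of Laplace transforms in [17], and exponential sums obtained from the trapezoidal rule in [18].

**Limitations.** The semantics is exact, but the algorithm returns intervals and not formulas. Comparing two variables with overlapping densities typically requires $K$ of order $1/\varepsilon$ for error $\varepsilon$. The cost is then polynomial in $1/\varepsilon$ and not in $\log(1/\varepsilon)$. We do not compute densities. We have not optimized the exponent or implemented the algorithm.

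## 2 Bayesian Probabilistic Programming

**Example 2.1.** A population lives through a random number of good and bad years. We learn that it is no larger than a second population, and we take a noisy measurement of it.

```
X ~ Poisson(20);
while flip(0.9) {
  if flip(0.5) { X ~ Poisson(2·X) } else { X ~ Binomial(X, 1/3) }
};
V ~ Poisson(30);  observe X ≤ V;  observe 12.5 ~ Normal(X, 2)
```

The loop and both observations lie outside SGCL. Unrolling $r$ iterations produces $2^r$ paths and populations of order $2^r$. Enumerating either the paths or the states is therefore expensive.

**Syntax.** Our language, SGCL⁺, has variables $X=(X_1,\dots,X_n)\in\mathbb R_{\ge0}^n$. A guard $\phi$ is a *test* $X_k\in A$, with $A\subset\mathbb N$ finite, or a *comparison* $X_i<X_j$. Programs are

$$
\begin{aligned}
P::={}&\mathsf{skip}\mid\mathsf{fail}\mid P;P\mid X_k:=a\cdot X+c\mid X_k\sim D\mid X_k\sim D(X_j)\mid \mathsf{if}\ \phi\ \{P\}\ \mathsf{else}\ \{P\}\\
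&\mid X_k:=X_iX_j\mid X_k:=\max(X_k-1,0)\mid \mathsf{observe}\ y\sim\mathsf{Normal}(X_j,\sigma)\mid\mathsf{while}\ \phi\ \{P\}.
\end{aligned}
$$

Here $a,c\ge0$, and $k\notin\{i,j\}$ in a product. As in SGCL, $D$ is a Bernoulli, categorical, binomial, negative binomial, geometric, Poisson, exponential, gamma, or discrete or continuous uniform distribution.

The compound distributions of SGCL are $\mathsf{Binomial}(X_j,p)$, $\mathsf{NegBinomial}(X_j,p)$, $\mathsf{Poisson}(\lambda X_j)$ and $\mathsf{Bernoulli}(X_j)$. We add $\mathsf{Gamma}(X_j,\beta)$ and the *scaled* distributions $X_j\cdot\mathsf{Exponential}(1)$ and $X_j\cdot\mathsf{Uniform}[0,1]$.

The forms $\mathsf{observe}\ \phi$, $\mathsf{observe}\ m\sim D$ and $\mathsf{flip}(p)$ are the usual abbreviations. For integer variables, $X_i\le X_j$ abbreviates $X_i<X_j+\frac12$, using a temporary variable. Equality is expressed by two such comparisons.

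**Standard semantics.** We use the measure semantics of [19, 1], which can be described by runs. The statement $\mathsf{fail}$ kills the run. A Gaussian observation lets it survive with probability $\exp(-(X_j-y)^2/2\sigma^2)$. The omitted constant of the Gaussian density cancels on normalization whenever all runs observe with the same list of $\sigma$'s.

Let $[\![P]\!]_{\rm std}(\mu)$ be the subprobability law of the final state of surviving, terminating runs started from $\mu$. Write $\mu_P$ for this measure when all variables start at $0$. Its mass is the *evidence* $Z$, and if $Z>0$ the *posterior* is $\mu_P/Z$.

**Restrictions.** A variable that is tested, decremented, or used as a binomial count must be an integer. A Bernoulli parameter must be at most $1$. We assume throughout that these conditions hold almost surely, even if every comparison is replaced by a fair coin. For SGCL programs these are just the side conditions of [1].

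**Parameters.** In quantitative statements, constants are rational and written in binary. The length $\ell$ bounds $n$ and the number of statements and guards, and nonzero constants have absolute value in $[2^{-\ell},2^\ell]$. Let $d\ge1$ be the least integer bounding every element of a tested set $A$ and every ratio $|y|/\sigma$.

A *step* executes one atomic statement or one guard. The *condition number* of comparing values $a$ and $b$ is

$$\gamma(a,b)=\frac{a+b}{|a-b|}+|\log_2(a+b)|,\qquad \gamma(a,a)=\infty .$$

For the integer comparison $X_i\le X_j$, the first term is at most $3+4\min(X_i,X_j)$.

The *residual* $\rho(K,q)$ is the probability that a live run reaches its $(K+1)$-th step, its $(q+1)$-th product, or a comparison with $\gamma>K$. For loop-free programs without comparisons, it vanishes when $K=\ell$ and $q$ bounds the number of products on a path. If runs are almost surely finite and never compare equal values, then $\rho(K,K)\to0$.

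## 3 Generating Functions

**Definition.** We write the GF of a subprobability measure $\mu$ in the coordinates $x_i=e^{-t_i}$:

$$L_\mu(t)=G(e^{-t})=\int e^{-t\cdot X}\,d\mu(X).$$

This function is analytic on $\{t\in\mathbb C^n:\operatorname{Re}t_i>0\text{ for all }i\}$ and continuous on the closure. If $X_k$ is an integer variable, it is a power series in $x_k$, and $t_k=+\infty$ stands for $x_k=0$. We abbreviate $L_P=L_{\mu_P}$, so that $Z=L_P(0)$.

### 3.1 Translating programs to generating functions

Let $e_j$ be the $j$-th unit vector, $\hat t=t[k\mapsto0]$, and $\mathrm i=\sqrt{-1}$. The following rules define $[\![P]\!]_{\rm gf}(L)$ on the open domain. Boundary values are taken by continuity.

| Construct $P$ | $[\![P]\!]_{\rm gf}(L)(t)$ |
|---|---|
| $\mathsf{skip}$ | $L(t)$ |
| $\mathsf{fail}$ | $0$ |
| $P_1;P_2$ | $[\![P_2]\!]_{\rm gf}([\![P_1]\!]_{\rm gf}(L))(t)$ |
| $X_k:=a\cdot X+c$ | $e^{-ct_k}L(\hat t+t_ka)$ |
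| $X_k\sim D$ | $L_D(t_k)L(\hat t)$ |
| $X_k\sim D(X_j)$: binomial, negative binomial, Poisson, gamma | $L(\hat t+\psi(t_k)e_j)$, where $\psi=-\log L_{D(1)}$ |
| $X_k\sim\mathsf{Bernoulli}(X_j)$ | $L(\hat t)+(1-e^{-t_k})\partial_jL(\hat t)$ |
| $X_k\sim X_j\cdot D$ | $\int L(\hat t+ut_ke_j)\,D(du)$ |
| $X_k:=\max(X_k-1,0)$ | $e^{t_k}L(t)+(1-e^{t_k})L_{X_k\in\{0\}}(t)$ |
| $X_k:=X_iX_j$ | formula (2) below |
| $\mathsf{observe}\ y\sim\mathsf{Normal}(X_j,\sigma)$ | $\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{\mathrm i\omega y/\sigma-\omega^2/2}L(t+\mathrm i\omega e_j/\sigma)\,d\omega$ |
| $\mathsf{if}\ \phi\ \{P_1\}\ \mathsf{else}\ \{P_2\}$ | $[\![P_1]\!]_{\rm gf}(L_\phi)(t)+[\![P_2]\!]_{\rm gf}(L-L_\phi)(t)$ |
| $\mathsf{while}\ \phi\ \{P_1\}$ | $\sum_{r\ge0}(\Phi^rL-(\Phi^rL)_\phi)(t)$, where $\Phi L=[\![P_1]\!]_{\rm gf}(L_\phi)$ |

For a test, $L_{X_k\in A}$ keeps the terms of the power series in $x_k$ whose exponent lies in $A$. For a comparison, put $\Lambda_\eta(\omega)=e^{-\mathrm i\eta\omega}L(t+\mathrm i\omega(e_i-e_j))$ and

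$$L_{X_i<X_j}(t)=\frac{L(t)}2+\lim_{\eta\downarrow0}\frac1{2\pi\mathrm i}\int_0^\infty\frac{\Lambda_\eta(\omega)-\Lambda_\eta(-\omega)}{\omega}\,e^{-\eta^2\omega}\,d\omega. \tag{1}$$

With $\nabla^i_uL(t)=L(t+ue_i)-L(t)$, the rule for a product is

$$L(\hat t)+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}\frac{t_k^z}{\Gamma(-z)}\left(\int_0^\infty\!\!\int_0^\infty\frac{\nabla^i_u\nabla^j_vL(\hat t)}{(uv)^{z+1}}\,du\,dv\right)dz. \tag{2}$$

**Theorem 3.1 (Correctness).** *Let $P$ be an SGCL⁺ program.*

*(a) For every subprobability measure $\mu$ satisfying the side conditions, $[\![P]\!]_{\rm gf}(L_\mu)$ is the GF of $[\![P]\!]_{\rm std}(\mu)$. In particular, $L_P=[\![P]\!]_{\rm gf}(1)$, and the posterior has GF $L_P/L_P(0)$.*

*(b) If $P$ has no loops, products or scaled exponentials, then*
$$\int R^{X_1+\dots+X_n}\,d\mu_P\le e\qquad\text{for } R=\exp\big(2^{-\ell(2\ell+3)}\big).$$
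*Hence the GF converges whenever $|x_i|<R$ for the integer variables and $0<x_i<R$ for the others.*

The proof is in Appendix A.

**Novelty.** On SGCL these are the rules of [1] in logarithmic coordinates. The gamma rule is suggested in [1, Appendix B.3]. The decrement and loop rules are those of [4, 5] for discrete programs. The remaining rules adapt classical Fourier and Mellin identities [20, 21]. As they stand, these rules nest integrals to a depth proportional to the length of a run. Our main contribution is to evaluate them efficiently.

## 4 Algorithm & Running Time

**Theorem 4.1 (Main theorem).** *There is a deterministic algorithm with the following behavior. Its input is an SGCL⁺ program $P$, a rational point $t\ge0$ whose length is counted in $\ell$, and integers $K,N\ge1$ and $q\ge0$. It outputs a rational interval that contains $L_P(t)$ and has length at most $\rho(K,q)+2^{-N}$. It uses $Q^{O(n)}$ bit operations, where*
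$$Q=2^q(\ell+d+K+N).$$

All implied constants are absolute. The algorithm does not need to know $\rho$, so one can increase $K$ and $q$ until the interval is short enough.

**Corollary 4.2.** *Suppose $Z>0$.*

*(a) Let $P$ have no loops or comparisons, and at most $q$ products on each path. Posterior masses at integers $m\le r$ and posterior moments $\mathbb E[X_k^r]$ can be computed to within $2^{-N}$ in time $\big(2^q(\ell+d+r+N+\log(1/Z))\big)^{O(n)}$.*

*(b) Fix a program with $q$ product statements, none inside a loop. Suppose $\rho(K,q)\le\exp(-K^c)$ for some $c>0$ and all large $K$. Then each posterior mass can be computed to within $2^{-N}$ in time polynomial in $N$. So can $\mathbb E[X_k^r]$, provided $\mathbb E[X_k^{r+1}]<\infty$.*

Part (b) applies to Example 2.1. For a small constant $c$, the loop runs more than $cK$ times with exponentially small probability. On the remaining runs, $X$ has expectation at most $20\cdot2^{cK}$. Markov's inequality and the Poisson tail of $V$ then make $\gamma>K$ exponentially unlikely.

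We now describe the algorithm. The corollary and the lemmas below are proved in Appendix B.

**Exponential sums.** An *exponential sum* is a finite expression $g(X)=\sum_r c_re^{-\tau_r\cdot X}$ with real coefficients $c_r$ and nonnegative *rates* $\tau_r$. Its *weight* is $\sum_r|c_r|$. Since $\int g\,d\mu=\sum_rc_rL_\mu(\tau_r)$, we can integrate $g$ using only real values of the GF. Weight $2^\Delta$ costs $\Delta$ bits of accuracy.

Fix $p=N+\lceil\log_2 9K\rceil$ and $\varepsilon=2^{-p}$.

**Lemma 4.3.** *The following exponential sums, with rational coefficients and rates, can be computed in time $Q^{O(1)}$.*

*(a) A sum $\kappa:\mathbb R_{\ge0}^2\to[0,1]$ such that $\kappa(a,b)\le\varepsilon$ if $a\ge b$, and $\kappa(a,b)\ge1-\varepsilon$ if $a<b$ and $\gamma(a,b)\le K$.*

*(b) For each Gaussian observation, a sum with values in $[0,1]$ that is within $\varepsilon$ of the survival probability on all of $\mathbb R_{\ge0}$.*

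**The surrogate process.** Add two absorbing control locations, *done* and *lost*. Terminating runs go to *done*. Modify the program as follows.

- A Gaussian observation uses the survival probability from Lemma 4.3(b).
- A comparison $X_i<X_j$ is declared true with probability $(1-\varepsilon)\kappa(X_i,X_j)$ and false with probability $(1-\varepsilon)\kappa(X_j,X_i)$. These add up to at most $(1-\varepsilon)(1+\varepsilon)$. The remaining probability goes to *lost*.
- A run about to execute product number $q+1$ goes to *lost*.

Unroll this process into a layered graph. A node $v$ consists of a location, a step count $r\le K$, and a product count $c\le q$. There are $O(\ell K(q+1))$ nodes, each with $O(\ell)$ incoming edges. Let $\mu_v$ be the subprobability measure on states at $v$, and let $L_v$ be its GF. In layer $K$, let $\tilde\mu$ be the total measure at *done*, and let $\tilde\rho$ be the mass of all other nodes. Put $Y=1+X_1+\dots+X_n$.

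**Lemma 4.4.** *We have $\tilde\rho\le\rho(K,q)+3K\varepsilon$, and for real $t\ge0$,*
$$L_{\tilde\mu}(t)-K\varepsilon\le L_P(t)\le L_{\tilde\mu}(t)+\tilde\rho+K\varepsilon .$$
*Every $\mu_v$ satisfies the side condition of its location. Moreover, $\int Y^2d\mu_v\le2^B$ for an explicit integer $B=O(2^qK(\ell+q))$.*

**Tables.** We store each $L_v$ on a grid. Put $W_0=B+Q^2$.

**Lemma 4.5.** *For each integer $W\ge W_0$ there is a set $\mathcal G_W\subset[0,2^W]$ of $O(W^2)$ points with the following property. Suppose $L_v$ is known on $\mathcal G_W^n$ to within $2^{-W-O(n\log W)}$, for a suitable constant. Then for any rational $t\in[0,2^W]^n$ of length $W^{O(1)}$, we can compute $L_v(t)$ to within $2^{-W}$ in time $W^{O(n)}$.*

We call such a list of values a *$W$-table*.

**Edges.** An edge $e:u\to v$ carries a subprobability kernel $\mathcal K_e$. Writing $f_{e,t}(X)=\int e^{-t\cdot X'}\mathcal K_e(X,dX')$, we have

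$$L_v(t)=\sum_{e:u\to v}\int f_{e,t}\,d\mu_u. \tag{3}$$

**Lemma 4.6.** *Let $W\ge W_0$, and let $t\in[0,2^W]^n$ be rational of length $W^{O(1)}$. For each edge $e:u\to v$, we can compute in time $W^{O(1)}$ a rational exponential sum $g$ with*
$$\int|f_{e,t}-g|\,d\mu_u\le2^{-W}.$$
*Its weight is at most $2^\Delta$ and its rates lie in $[0,2^{W+\Delta}]^n$. Here $\Delta=O(W)$ if $e$ executes a product, and $\Delta=Q^{O(1)}\log W$ otherwise.*

Outside products, the number of bits lost thus grows only logarithmically with the working precision $W$. This is why the surrogate is fixed before $W$ is chosen. Approximating comparisons and likelihoods to working precision would make their losses compound from step to step.

*Proof of Theorem 4.1.* We compute a $W_v$-table for each node $v$, layer by layer, with $W_v\ge W_0$ chosen below. In layer $0$ the GF is $1$ at the entry node and $0$ elsewhere.

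To fill in one entry for $v$, take $W=W_v+O(n\log W_v)$. Round the grid point to a rational $t\in[0,2^{W_v}]^n$ within $2^{-W-B}$ in each coordinate. This changes $L_v$ by at most $2^{-W}$. Apply Lemma 4.6 to each term of (3), and evaluate $\int g\,d\mu_u$ from the table of $u$.

If $W_u\ge W+\Delta$, all queries are in range and each edge contributes error at most $2\cdot2^{-W}$. The total error is $O(\ell2^{-W})$. This is small enough for a $W_v$-table if the constant in the choice of $W$ is large enough.

Since $n^2\le W_0$, we have $W=O(W_v)$. Hence there is an absolute integer $\alpha\ge2$, with $Q^\alpha\ge W_0$, for which the following conditions suffice:

$$W_u\ge\alpha W_v\ \text{ on product edges},\qquad W_u\ge W_v+Q^\alpha\log_2W_v\ \text{ on all other edges}.$$

For a node with step count $r$ and product count $c$, set

$$W_v=\alpha^{q-c}(K+1-r)\,Q^{2\alpha+2}\le Q^{3\alpha+3}.$$

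A product edge increases both $r$ and $c$ by one, so the first condition holds. Every other edge increases only $r$. As $Q\ge4$,

$$W_u-W_v\ge Q^{2\alpha+2}\ge Q^\alpha(3\alpha+3)\log_2Q,$$

so the second condition holds too. There are $Q^{O(n)}$ table entries in all, and each costs $Q^{O(n)}$ bit operations.

From the last layer, compute $a$ and $b$ within $K\varepsilon$ of $L_{\tilde\mu}(t)$ and $\tilde\rho$ respectively. Output $[a-2K\varepsilon,\ a+b+3K\varepsilon]$. By Lemma 4.4, this interval contains $L_P(t)$, and its length is at most $\rho(K,q)+9K\varepsilon\le\rho(K,q)+2^{-N}$. ∎

## 5 Lower Bounds

### 5.1 Comparison with closed-form inference

Let $P_m$ be the following SGCL program, with the middle line repeated for $i=1,\dots,m$. It uses two variables, one of them for the coin.

```
X ~ Poisson(1);
if flip(1/2) { X ~ Binomial(X, p_i) } else { skip };
observe X = 0
```

**Theorem 5.1.** *Consider a straight-line program with inputs $p_1,\dots,p_m$, arbitrary constants, and the operations $+,-,\times,\div,\exp,\log$. Suppose that on a nonempty open subset of $(0,1)^m$, all its operations are defined and analytic, and it outputs the evidence of $P_m$. Then it contains at least $2^m-1$ operations $\exp$ or $\log$.*

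This model allows any sharing of subexpressions, and it covers the Taylor arithmetic of [1] at generic parameters. That method therefore needs exponentially many operations on $P_m$, although the number of statements and the sum of the tested values are $O(m)$. For rational $p_i$, Theorem 4.1 gives $N$ bits of the same evidence in time polynomial in $\ell+N$.

### 5.2 The parameters of the running time

**Theorem 5.2.** *Unless $\mathrm P=\mathrm{NP}$, statements (a) and (b) hold even for $n\le4$.*

*(a) The bound in Theorem 4.1 cannot be achieved with $d$ replaced by $\log d$, with $K$ replaced by $\log K$, or with $2^q$ replaced by $q+1$.*

*(b) The term $\log(1/Z)$ cannot be dropped from Corollary 4.2(a), even for SGCL and $N=2$.*

*Under the exponential time hypothesis, moreover:*

*(c) The bound $Q^{O(n)}$ cannot be improved to $f(n)Q^{o(n)}$ for any computable $f$, even for SGCL.*

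Both theorems are proved in Appendix C.

## 6 Conclusion

The GF semantics of SGCL extends to products, comparisons, Gaussian observations and loops. With certified tables in place of closed forms, its evaluation cost no longer scales with the number of paths or the number of reachable states.

**Future work.** Repeated squaring forces the exponential dependence on $q$. Repeated multiplication by one unknown parameter may be easier, and we do not know whether $2^q$ can be replaced by the algebraic degree of the program. Practical use would also need much smaller grids than our worst-case analysis provides.

## A Details on Generating Functions

We use two standard facts about the gamma function. For $a\ge0$ and $z=\frac12+\mathrm i\omega$,

$$\int_0^\infty(e^{-ua}-1)u^{-z-1}du=\Gamma(-z)a^z,\qquad|\Gamma(-z)|^2=\frac{\pi}{(\frac14+\omega^2)\cosh\pi\omega}. \tag{4}$$

### A.1 Correctness proof

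*Proof of Theorem 3.1.* (a) We use structural induction. For an atomic statement, the output GF is the $\mu$-integral of $\mathbb E[e^{-t\cdot X'}\mid X]$, where $X'$ is the new state and killed runs contribute $0$. The cases $\mathsf{skip}$ and $\mathsf{fail}$ are immediate.

**Assignments and sampling.** If $X_k$ receives the value $V$, the integrand is $e^{-\hat t\cdot X}\,\mathbb E[e^{-t_kV}\mid X]$. In the order of the table, the second factor is

$$e^{-t_k(a\cdot X+c)},\qquad L_D(t_k),\qquad e^{-\psi(t_k)X_j},\qquad1-(1-e^{-t_k})X_j,$$
$$\int e^{-ut_kX_j}D(du),\qquad e^{t_k}e^{-t_kX_k}+(1-e^{t_k})[X_k=0].$$

Integrating gives the stated rules. For a binomial count, $X_j$ is an integer, so the branch of $\psi$ is irrelevant. For a Bernoulli parameter, $X_j\le1$ justifies differentiating under the integral.

**Products.** Since $k\notin\{i,j\}$, the function $\sqrt{X_iX_j}\,|e^{-\hat t\cdot X}|$ is bounded. By (4) and Fubini, the parenthesis in (2) equals

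$$\Gamma(-z)^2\int e^{-\hat t\cdot X}(X_iX_j)^z\,d\mu.$$

Mellin inversion of (4) gives

$$e^{-w}-1=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}\Gamma(-z)w^z\,dz,$$

with absolute convergence when $\operatorname{Re}w>0$ or $w=0$. Take $w=t_kX_iX_j$ and apply Fubini again.

**Gaussian observations.** Insert the identity
$$e^{-(X_j-y)^2/2\sigma^2}=\frac1{\sqrt{2\pi}}\int e^{\mathrm i\omega(y-X_j)/\sigma-\omega^2/2}\,d\omega$$
and apply Fubini.

**Guards.** We check that $L_\phi$ is the GF of $\mu$ restricted to $\phi$. For a test, this follows by splitting the integral according to the value of $X_k$. For a comparison, use $\int_0^\infty e^{-b\omega}\sin(a\omega)\,d\omega/\omega=\arctan(a/b)$. Before taking the limit, the right side of (1) equals

$$\int e^{-t\cdot X}\Big(\frac12+\frac1\pi\arctan\frac{X_j-X_i-\eta}{\eta^2}\Big)d\mu.$$

Fubini applies because $(X_i+X_j+\eta)|e^{-t\cdot X}|$ is bounded. The parenthesis lies in $[0,1]$ and tends to $[X_i<X_j]$, also when $X_i=X_j$. Dominated convergence finishes this case.

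**Compound statements.** Sequencing and branching follow from the induction hypothesis and linearity. The $r$-th term of the loop rule is the GF of the runs that exit after exactly $r$ iterations. These runs have total mass at most $1$ over all $r$, so the series converges uniformly to the output GF.

(b) Pad all runs to $\ell$ steps, and put $\theta=C^{-\ell}$ with $C$ as in Lemma A.1. Applying that lemma backwards $\ell$ times gives $\int e^{\theta Y}d\mu_P\le e^{C^\ell\theta}=e$. ∎

**Lemma A.1.** *Let $C=2^{2\ell+3}$, and let $Y$ and $Y'$ be the values of $1+\sum_iX_i$ before and after a step.*

*(a) For every step other than a product, $\mathbb E[e^{\theta Y'}\mid X]\le e^{C\theta Y}$ when $0\le\theta\le1/(CY)$. Except for scaled exponentials, this holds for all $0\le\theta\le1/C$.*

*(b) Starting from $0$, after at most $K$ steps of which at most $q$ are products,*
$$\mathbb E[Y^r]\le(eCr2^q)^{Kr2^q}\qquad(r=1,2,\dots).$$
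*This holds however the branches are chosen and runs are killed.*

*Proof.* (a) Steps that do not change the state are trivial. Otherwise one variable receives a value $V$, and $Y'\le Y+V$. It suffices to show $\ln\mathbb E e^{\theta V}\le2^{2\ell+2}\theta Y$.

This is clear whenever $V\le2^\ell Y$ surely. For the Poisson, gamma and negative binomial families, which include the exponential and geometric distributions, $\ln\mathbb Ee^{\theta V}$ is a factor of at most $2^\ell Y$ times one of

$$\lambda(e^\theta-1)\le2\lambda\theta,\qquad-\ln(1-\theta/\beta)\le2\theta/\beta,\qquad-\ln\Big(1-\tfrac{1-p}p(e^\theta-1)\Big)\le4\theta/p.$$

These bounds hold for $\theta\le1/C$, and each is at most $2^{\ell+2}\theta$. For a scaled exponential, $-\ln(1-\theta X_j)\le2\theta Y$ when $\theta\le1/(CY)$.

(b) Taking $\theta=1/(CY)$ in (a) gives
$$\mathbb E[Y'^m\mid X]\le e\,m!\,(CY)^m\le(eCm)^mY^m.$$
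A product satisfies $Y'\le Y+(Y-1)^2\le Y^2$. Let $c$ count the products so far, and consider $Y^{r2^{q-c}}$. This quantity starts at $1$, dominates $Y^r$, and does not increase at a product. Any other step multiplies its conditional expectation by at most $(eCr2^q)^{r2^q}$. ∎

## B Details on the Algorithm

### B.1 The surrogate process

*Proof of Lemma 4.3.* (a) Put $g=1+1/(8K)$ and $c=\ln2$. Let $E$ be the median of an odd number $m$ of independent $\mathsf{Exponential}(1)$ variables. Its survival function is the exponential sum

$$S(x)=\sum_{r>m/2}\binom mr e^{-rx}(1-e^{-x})^{m-r}.$$

We have $2^{-g}\le\frac12-\frac1{32K}$ and $2^{-1/g}\ge\frac12+\frac1{32K}$. By Hoeffding's inequality, some $m=O(K^2p)$ ensures that $E\in(c/g,cg]$ with probability at least $1-\varepsilon/2$. With $I=8K(K+1)$, define

$$\kappa(a,b)=\sum_{|r|\le I}\big(S(g^{r-1}b)-S(g^rb)\big)\,S(g^{r+2}a).$$

This expression can be expanded in polynomial time. Let $E'$ be an independent copy of $E$. Then $\kappa(a,b)$ is the probability that some $|r|\le I$ satisfies

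$$g^{r-1}b<E\le g^rb\quad\text{and}\quad E'>g^{r+2}a.$$

In particular $0\le\kappa\le1$. With probability at least $1-\varepsilon$, both $E$ and $E'$ lie in $(c/g,cg]\subset(\frac12,1)$. Assume that they do.

If $a\ge b$, the event would give $E'>g^2E>cg$, so it does not occur.

If $a<b$ and $\gamma(a,b)\le K$, then $b\ge(1+2/K)a\ge g^5a$ and $2^{-K-1}\le b\le2^K$. Since $g^I\ge2^{K+1}$, the index $r$ with $g^{r-1}b<E\le g^rb$ satisfies $|r|\le I$. For this index,
$$g^{r+2}a\le g^{r-3}b<E/g^2\le c/g<E',$$
so the event occurs.

(b) Put $u=X_j/\sigma$, $b=y/\sigma$ and $h(u)=e^{-(u-b)^2/2}$. The function $h$ is $1$-Lipschitz, and $|b|\le d$. Let $U=2(d+p+4)$, and take the least $r$ with $U2^{-r}\le\varepsilon/8$. Set

$$w=1-e^{-u/U},\qquad\tilde u=U\sum_{m=1}^r\frac{w^m}m .$$

Then $\tilde u$ increases with $u$, and $0\le\tilde u\le\min(u,Ur)$.

For $u\le U/2$ we have $w\le\frac12$, so $u-\tilde u\le\varepsilon/8$. For $u\ge U/2$, both $u$ and $\tilde u$ are at least $U/2-1\ge b+p+3$, where $h\le\varepsilon/8$. Hence $|h(u)-h(\tilde u)|\le\varepsilon/8$ everywhere.

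In $h(\tilde u)$, replace the outer exponential by its Taylor polynomial of degree $O((Ur+d)^2+p)$, with error at most $\varepsilon/8$. The result $h_1$ is a rational polynomial in $e^{-X_j/(\sigma U)}$, computable in polynomial time, and $|h-h_1|\le\varepsilon/4$. The required sum is $(h_1+\varepsilon/4)/(1+\varepsilon/2)$. ∎

*Proof of Lemma 4.4.* Consider an intermediate process. It behaves like the surrogate, except that it uses the exact Gaussian survival probabilities and sends a run to *lost* whenever a comparison is answered wrongly. By Lemma 4.3, it can be coupled with the surrogate so that the two differ with probability at most $K\varepsilon$.

Let $\hat\mu$ and $\hat\rho$ be its analogues of $\tilde\mu$ and $\tilde\rho$. The intermediate process is the true process with some runs stopped early. As $0\le e^{-t\cdot X}\le1$,

$$L_{\hat\mu}(t)\le L_P(t)\le L_{\hat\mu}(t)+\hat\rho.$$

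A comparison with $\gamma\le K$ stops a run with probability at most $1-(1-\varepsilon)^2\le2\varepsilon$. Therefore $\hat\rho\le\rho(K,q)+2K\varepsilon$. Each of $L_{\hat\mu}(t)$, $L_{\hat\mu}(t)+\hat\rho$ and $\hat\rho$ is the expectation of a $[0,1]$-valued function of the outcome. Each therefore changes by at most $K\varepsilon$ on passing to the surrogate, which gives the stated inequalities.

The true Gaussian survival probabilities are positive. So at each program location, $\mu_v$ is absolutely continuous with respect to the corresponding measure of the program with comparisons replaced by coins. The side conditions follow. The moment bound is Lemma A.1(b) with $r=2$. ∎

### B.2 Tables and edges

The next two proofs use Lemmas B.1 and B.2, which follow them. They also use the standard fact that elementary functions can be evaluated in time polynomial in the precision and the length of the argument, provided the result has polynomially many integer bits.

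*Proof of Lemma 4.5.* Let $J=W+B+2$. The grid consists of $0$ and the $M$ Chebyshev nodes of each interval $[2^r,2^{r+1}]$ with $-J\le r<W$. We choose $M=O(W)$ below.

First set every coordinate $t_i<2^{-J}$ to $0$. This changes $L_v(t)$ by at most $2^{-J}\int Y\,d\mu_v\le2^{-W-2}$.

Each remaining coordinate lies in one of the dyadic intervals. The disc that Lemma B.1 associates with such an interval lies in the right half-plane. So the lemma applies to $F(\tau)=e^{-\tau X_i}$ with $m=0$, for every $X_i\ge0$. It approximates $e^{-t_iX_i}$ with weight at most $2M$ and uniform error $\delta=16M(3/4)^M$.

Multiply these approximations. This gives an exponential sum with rates in $\mathcal G_W^n$, at most $M^n$ terms, and weight at most $(2M)^n$. Its error is at most $(1+\delta)^n-1$, which is at most $2^{-W-2}$ for a suitable $M=O(W)$.

Now integrate against $\mu_v$. Table errors of $2^{-W-2}(2M)^{-n}$ contribute at most $2^{-W-2}$. Rounding the coefficients to polynomially many bits contributes at most the same. ∎

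*Proof of Lemma 4.6.* It suffices to achieve error $2^{-W-1}$ with coefficients and rates computable in polynomial time. Indeed, changing each coordinate of a rate by at most $\delta$, keeping it nonnegative, changes $e^{-\tau\cdot X}$ by at most $\delta Y$. So rounding to $W^{O(1)}$ bits adds at most $2^{-W-1}$.

**Single terms.** Consider identity edges, $\mathsf{fail}$, affine assignments, sampling with constant parameters, and the four compound distributions with an exponent $\psi$. Here $f_{e,t}$ is a single exponential with coefficient in $[0,1]$, given by elementary formulas. Jensen's inequality gives $0\le\psi(t_k)\le2^\ell t_k$, so all rates are at most $2^{W+\ell+1}$.

**Comparisons and Gaussian observations.** Here $f_{e,t}$ is exactly $e^{-t\cdot X}$ times a rational exponential sum obtained from Lemma 4.3. That sum was computed in time $Q^{O(1)}$, so its weight and rates are at most $2^{Q^{O(1)}}$.

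The next four cases use Lemma B.1. Each has weight $M^{O(d)}$ and interpolation error $M^{O(d)}(3/4)^M$. Since $d\le W$, some $M=O(W^2)$ makes this error at most $2^{-W-2}$. The rates are at most $W^{O(1)}2^W$, so $\Delta=O(d\log W)$ suffices.

**Tests.** For an integer $X_k$, the indicator $[X_k=m]$ is $F^{(m)}(0)/m!$ with $F(\xi)=\xi^{X_k}$. Apply Lemma B.1 on $[0,\frac12]$, whose disc lies inside the unit disc. The nodes satisfy
$$\xi_r\ge\tfrac12\sin^2\frac\pi{4M}\ge\frac1{8M^2},$$
so $\xi_r^{X_k}$ is an exponential with rate at most $\ln(8M^2)$. Sum over $m\in A$, subtract from $1$ for the false branch, and multiply by $e^{-t\cdot X}$.

**Bernoulli.** We must approximate the factor $X_j\in[0,1]$. It equals $-eF'(0)$ for $F(\tau)=e^{-\tau X_j-1}$. Lemma B.1 applies on $[0,1]$ with $m=1$.

**Decrement.** Let $F(\xi)=\xi^{\max(X_k-1,0)}$. For $\xi>0$,
$$F(\xi)=\xi^{-1}\xi^{X_k}+(1-\xi^{-1})[X_k=0].$$
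If $t_k\le1$, use this identity at $\xi=e^{-t_k}$, approximating the indicator as for tests. Otherwise $e^{-t_k}<\frac12$. Then first interpolate $F$ on $[0,\frac12]$, and use the identity at each node, where $\xi_r^{-1}\le8M^2$.

**Scaled distributions.** We must approximate $\int e^{-ut_kX_j}D(du)$. Discard all $u$ outside $[2^{-W-3},2^{\lceil\log_2(W+3)\rceil}]$, at a cost of at most $2^{-W-2}$. On each remaining dyadic interval $I$, interpolate $u\mapsto e^{-ut_kX_j}$ and integrate. The resulting coefficients $\int_I\lambda_r\,dD$ are elementary integrals, and their absolute values sum to at most $2M$.

**Products.** Apply Lemma B.2 to $e^{-t_kX_iX_j}$ and multiply by $e^{-\hat t\cdot X}$. Since $(1+X_i)(1+X_j)\le Y^2$, the integrated error is $O(e^{-\Omega}2^{W+B})$. As $B\le W$, some $\Omega=O(W)$ suffices. The weight and rates are then $2^{O(W)}$. ∎

**Lemma B.1.** *Let $I$ be an interval of length $h$, with Chebyshev nodes $\xi_1,\dots,\xi_M$ of the first kind, $M\ge2$, and Lagrange polynomials $\lambda_r$. For $x\in I$ and $m\ge0$, put $c_r=\lambda_r^{(m)}(x)/m!$ and $H=2M(2M^2/h)^m$. Then $\sum_r|c_r|\le H$. If $F$ is analytic with $|F|\le1$ on the disc of radius $h$ about the midpoint of $I$, then*
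$$\Big|\frac{F^{(m)}(x)}{m!}-\sum_rc_rF(\xi_r)\Big|\le8H\,(3/4)^M.$$

*Proof.* After rescaling $I$ to $[-1,1]$, discrete orthogonality of the Chebyshev polynomials gives
$$\lambda_r=\frac1M\Big(1+2\sum_{k=1}^{M-1}T_k(\xi_r)T_k\Big).$$
Hence $|\lambda_r|\le2$ on $I$. Markov's inequality for polynomials, applied $m$ times, gives the weight bound.

Subtract from $F$ its Taylor polynomial of degree $M-1$ at the midpoint. The formula is exact for that polynomial. The remainder is at most $4(3/4)^M$ on the disc of radius $3h/4$. By Cauchy's estimate on a disc of radius $h/4$ about $x$, the error is at most $4(3/4)^M((4/h)^m+H)$. Finally, $(4/h)^m\le H$. ∎

**Lemma B.2.** *For rational $t\ge0$ and an integer $\Omega\ge1$, there is an exponential sum $f$ such that*
$$|e^{-tab}-f(a,b)|=O\big(e^{-\Omega}(1+t)(1+a)(1+b)\big)\qquad\text{for all }a,b\ge0.$$
*It has $O(\Omega^4)$ terms, weight $O((1+t)e^{10\Omega})$, and rates at most $e^{6\Omega}$. Its coefficients and rates can be computed in time polynomial in $\Omega$, the length of $t$, and the precision.*

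*Proof.* For $\operatorname{Re}z=\frac12$, the function $\varphi(s)=(e^{-ae^s}-1)e^{-sz}$ is a Schwartz function with $|\varphi(s)|\le(1+a)e^{-|s|/2}$. By (4), Poisson summation with step $h$ reads

$$h\sum_{r\in\mathbb Z}\varphi(rh)=\sum_{m\in\mathbb Z}\Gamma\Big(-z-\frac{2\pi\mathrm im}h\Big)\,a^{z+2\pi\mathrm im/h}. \tag{5}$$

We use this identity twice.

First take $h=1/\Omega$ and $|\operatorname{Im}z|\le\Omega$. On the right, the term with index $m\ne0$ has an exponent with imaginary part at least $5|m|\Omega$ in absolute value. By (4), these terms total $O(\sqrt a\,e^{-7\Omega})$. On the left, the terms with $|r|>6\Omega^2$ total $O((1+a)e^{-3\Omega})$. Also $1/|\Gamma(-z)|=O(e^{2\Omega})$. Hence

$$p_z(a):=\frac1{\Omega\,\Gamma(-z)}\sum_{|r|\le6\Omega^2}\big(e^{-ae^{r/\Omega}}-1\big)e^{-rz/\Omega}=a^z+O\big((1+a)e^{-\Omega}\big).$$

This is an exponential sum with complex coefficients and weight $O(e^{5\Omega})$. Its rates are at most $e^{6\Omega}$ and do not depend on $z$.

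Next take $h=2\Omega$ and $z=\frac12$ in (5), with $a$ replaced by $w=tab$, and divide by $h$. Put $z_m=\frac12+\pi\mathrm im/\Omega$. Drop the terms with $r\ne0$ on the left and those with $|\operatorname{Im}z_m|>\Omega$ on the right. This gives

$$e^{-w}=1+\frac1{2\Omega}\sum_{|\operatorname{Im}z_m|\le\Omega}\Gamma(-z_m)\,t^{z_m}a^{z_m}b^{z_m}+O\big((1+w)e^{-\Omega}\big).$$

Define $f$ by replacing $a^{z_m}b^{z_m}$ with $p_{z_m}(a)p_{z_m}(b)$ in the main term and taking real parts. Each replacement has error $O((1+a)(1+b)e^{-\Omega})$. By (4), $\frac1{2\Omega}\sum_m|\Gamma(-z_m)|=O(1)$. The error and weight bounds follow.

The coefficients involve only elementary functions and values of $\Gamma$ at points of real part $-\frac12$ and modulus $O(\Omega)$. These can be computed in polynomial time [22]. ∎

### B.3 Probability masses and moments

*Proof of Corollary 4.2.* In case (a), $\rho(\ell,q)=0$. In case (b), a value of $K$ polynomial in $N'$ gives $\rho(K,q)\le2^{-N'}$. So in both cases Theorem 4.1 evaluates $L_P$ to any precision $N'$ at polynomial cost in $N'$.

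Double $N'$ until the interval for $Z=L_P(0)$ has a lower endpoint larger than its length. This determines $Z$ within a factor of $2$, and happens for some $N'=O(1+\log(1/Z))$. It then suffices to compute $Z$ and the unnormalized quantities to polynomially many bits.

The unnormalized mass at $m$ is the evidence of $P;\ \mathsf{observe}\ X_k\in\{m\}$, whose runs are at most two steps longer.

For moments, we use

$$0\le X_k^r-\Big(\frac{1-e^{-hX_k}}h\Big)^r\le rhX_k^{r+1}.$$

The subtracted function is an exponential sum with $r+1$ terms and weight $(2/h)^r$. In case (a), Lemma A.1(b) bounds $\log\int Y^{r+1}d\mu_P$ by a polynomial in $2^q$, $\ell$ and $r$. In case (b), $\int X_k^{r+1}d\mu_P$ is a constant. So a dyadic $h$ with polynomially many bits suffices, and polynomially many bits of the $r+1$ GF values give the moment. ∎

## C Details on the Lower Bounds

*Proof of Theorem 5.1.* We use a transcendence degree argument in the style of [23]. Thinning a Poisson variable multiplies its rate, so the evidence is

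$$Z=2^{-m}\sum_{T\subseteq\{1,\dots,m\}}\exp\Big(-\prod_{i\in T}p_i\Big).$$

Choose a point $(c_i)$ in the open set, and substitute $p_i=c_i\tau^{2^{i-1}}$ for $\tau$ near $1$. Then
$$2^mZ=\sum_{k=0}^{2^m-1}E_k,\qquad E_k=\exp(-b_k\tau^k),\quad b_k>0.$$

Exponentials of polynomials with nonconstant pairwise differences are linearly independent over $\mathbb C(\tau)$. Applying this classical fact to monomials in the $E_k$ shows that $E_1,\dots,E_{2^m-1}$ are algebraically independent over $\mathbb C(\tau)$.

Suppose the program has $r$ operations $\exp$ or $\log$. Let $\mathbb F$ be the field of meromorphic germs at $\tau=1$ generated over $\mathbb C(\tau)$ by their results. It has transcendence degree at most $r$ and contains $Z$. By induction along the program, it is closed under differentiation.

We claim that $\mathbb F$ contains each $E_k$. Among the elements $\sum_ia_iE_i\in\mathbb F$ with $a_i\in\mathbb C(\tau)$ and $a_k\ne0$, choose one with the fewest terms. Such elements exist, since $Z$ is one. Suppose it has a nonzero term $g=a_iE_i$ with $i\ne k$, and apply the operator $f\mapsto f'-(g'/g)f$. This operator preserves $\mathbb F$ and each space $\mathbb C(\tau)E_j$. It removes the $i$-th term. It does not remove the $k$-th, because $a_kE_k/g$ is not constant. This contradicts minimality.

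So every $E_k$ lies in $\mathbb F$, and $r\ge2^m-1$. ∎

*Proof of Theorem 5.2.* Subset Sum and Subset Product are NP-complete [24]. Let $a_1,\dots,a_m,b$ be positive integers. With $m$ coin flips and a reused coin variable, a program can process a uniformly random subset $T$ of the indices.

(a) Compute $X=\sum_{i\in T}a_i$. Subset Sum is decided by $\Pr[X=b]$, and hence also by $\Pr[X\le b]$ and $\Pr[X\le b-1]$. These probabilities are multiples of $2^{-m}$. Take $N=m+3$.

For $d$, append $\mathsf{observe}\ X\in\{b\}$. Then $d=b$ and $\rho(\ell,0)=0$.

For $K$, append $\mathsf{observe}\ X<b+\frac12$, using a temporary variable. Then $d=1$, and $\rho(K,0)=0$ for some $K=2^{O(\ell)}$.

For $q$, put $\delta=1/(2b+1)$ and divide $X$ by $b+\frac12$. The result is at most $1-\delta$ if $X\le b$, and at least $1+\delta$ otherwise. Square it $q=\lceil\log_2((m+3)/\delta)\rceil$ times to obtain $V$. In the two cases, $V\le e^{-m-3}$ and $V\ge m+3$ respectively. After $\mathsf{observe}\ 0\sim\mathsf{Poisson}(V)$, the evidence is therefore within $2^{-m-3}$ of $\Pr[X\le b]$. Here $d=1$ and $\rho(\ell,q)=0$.

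In each case the improved bound would decide Subset Sum in polynomial time.

(b) Let $\Pi=\prod_{i\in T}a_i$ and $\eta=1/(2b\prod_ia_i)$. Affine assignments to two variables compute $\Pi/b$ and $b/\Pi$, and then

$$X=\frac\Pi b+\frac b\Pi=2+\frac{(\Pi-b)^2}{\Pi b}.$$

So $X=2$ if $\Pi=b$, and $X\ge2+2\eta$ otherwise. Next sample a fair bit $F$, and set $X:=2+\eta$ if $F=0$. Finally, observe $0\sim\mathsf{Poisson}(\lambda X)$ with $\lambda=(m+2)/\eta$.

The posterior odds of $F=1$ are $\mathbb E[e^{-\lambda(\Pi/b+b/\Pi-2-\eta)}]$. They are at least $2^{-m}e^{m+2}\ge e^2$ on yes-instances of Subset Product, and at most $e^{-2}$ on no-instances. An approximation of the posterior mass of $F=1$ to within $\frac14$ distinguishes the two.

(c) Given a graph on $\{1,\dots,m\}$, sample $X_1,\dots,X_k$ uniformly from its vertices. For each pair $i<j$ and each vertex $v$, test whether $X_i=v$, and if so observe that $X_j$ is a neighbor of $v$.

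The evidence is at least $m^{-k}$ if the graph has a $k$-clique, and $0$ otherwise. Here $n=k$ and $q=0$. The parameters $\ell$, $d$, $K$ and $N=\lceil k\log_2m\rceil+1$ are $m^{O(1)}$. The improved bound would thus decide $k$-Clique in time $f(k)m^{o(k)}$, which contradicts the exponential time hypothesis [25]. ∎
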